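\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\eq}[1]{(\ref{eq:#1})}
\newcommand{\thm}[1]{Theorem~\ref{thm:#1}}
\newcommand{\lem}[1]{Lemma~\ref{lem:#1}}
\newcommand{\cor}[1]{Corollary~\ref{cor:#1}}
\newcommand{\prop}[1]{Proposition~\ref{prop:#1}}
\newcommand{\geo}{\text{\rm geo}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\title{On independence of times and causes for recurrent events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many independent simple point processes on the line are merged into one increasing sequence of events. We find all cases in which the sequence of event times is independent of the sequence of causes, that is, of the record of which processes produced each event. No Markov, renewal, density or moment assumption is made, and ties are allowed. The time axis must split into deterministic blocks of seven explicit types, and the possible dependence between blocks is determined as well. If the first event has no ties, has at least two possible causes and can occur arbitrarily late, then independence of the times from the first two causes already forces the processes to be Poisson, P\'olya or binomial, up to a common time change. As a consequence, we determine when an infinite arrival stream, split by an arbitrary routing sequence independent of it, yields independent streams.
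\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 60G55, 62E10; Secondary 60E05, 60K25, 90B25.

\section{Introduction}

Consider $d\ge2$ independent sources, each of which produces a sequence of events. They could be the arrival streams of a queue or the repeatedly failing components of a machine. Merging them gives a sequence of {\em times} $T=(T_1,T_2,\ldots)$ and a sequence of {\em causes} $C=(C_1,C_2,\ldots)$, where $C_n$ is the set of sources that have an event at $T_n$. Kella~\cite{kella} determined when $T_1$ is independent of $C_1$. Apart from degenerate cases, the first events of the sources must be a common increasing function of exponential variables or of geometric variables. Here we ask when $T$ is independent of $C$.

Three examples are classical. For Poisson processes with proportional mean measures, the causes are i.i.d.\ and independent of the times. For P\'olya processes, that is, Poisson processes with gamma distributed rates of a common scale, the causes follow a P\'olya urn and are again independent of the times. After a time change this is the embedding of Athreya and Karlin~\cite{ak}. For binomial processes, that is, samples of fixed sizes from one continuous distribution, the property is the independence of ranks and order statistics.

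There are other examples. The sources can be Bernoulli processes on a common lattice. Source $i$ can consist of all positive multiples of $2^{N_i}$, with $N_i$ geometric. A binomial configuration can be repeated later, forwards or backwards. Finally, there can be stretches of time in which either the causes or the times are not random.

We show that every solution is assembled from mild variants of these examples (\thm{main}). The events within a source may depend on each other in an arbitrary way. The central step is \thm{two}. It says that when the first event has no ties, has at least two possible causes and can occur arbitrarily late, independence of $T$ from the pair $(C_1,C_2)$ leaves only the three classical examples. Independence of $T$ from $C_1$ does not suffice.

The problem for the first event goes back to Allen~\cite{allen} and Sethuraman~\cite{seth}, who connected it with proportional hazards. Kella~\cite{kella} removed the continuity assumption and found the geometric case. Dependent risks are treated in~\cite{kp}, and a single general order statistic in~\cite{va}. For two random variables in place of two processes, the natural analogue of our problem is the theorem of Lukacs~\cite{lukacs} on independence of a sum and a ratio, which follows from our results (Remark~\ref{rem:lukacs}). The trichotomy in \thm{two} is familiar from characterizations of the Poisson, negative binomial and binomial distributions by two conditional moments given a sum~\cite{bh}.

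The question can also be read in the opposite direction. Start with an arrival stream and send its $n$th arrival to station $C_n$, where the routing sequence is independent of the arrival times. When do the stations see independent streams? For routing by independent coin tosses the stream must be Poisson. This is due to Moran~\cite{moran} for counts and to Fichtner~\cite{fichtner} for point processes on general spaces; see also \cite{af,hw,nehring}. For renewal input, Markov routing is studied in~\cite{cl}, and Vidmar~\cite{vidmar} considers coin tosses with only the first arrivals at the two stations assumed independent. These results all prescribe the form of the routing. We do not know of an earlier one in which the laws of the stream and of the routing are both unrestricted.

Section~\ref{setup} gives the results and their proofs, and Section~\ref{discussion} comments on the assumptions and on some special cases.

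\section{Setup and main results}\label{setup}

We write $\N=\{1,2,\ldots\}$ and let $\geo(\alpha)$ be the geometric distribution on $\N$ with success probability $\alpha$. A {\em source} is a random subset of $\R$ whose points form a strictly increasing sequence of random variables. The sequence may be empty, finite or infinite. Throughout, $\xi_1,\ldots,\xi_d$ are independent sources, and we assume that, almost surely (a.s.), $\xi=\bigcup_i\xi_i$ is nonempty and each of its points has finitely many predecessors in $\xi$.

\begin{Definition}
Let $T_n$ be the $n$th point of $\xi$ and $C_n=\{i|\,T_n\in\xi_i\}$. If $\xi$ has fewer than $n$ points, let $T_n=\infty$ and $C_n=\emptyset$. We say that times and causes are independent when $T=(T_n)_{n\ge1}$ is independent of $C=(C_n)_{n\ge1}$.
\end{Definition}

The number of points of $\xi$ is a function of $T$ and also a function of $C$, so under independence it is a.s.\ constant. In particular, nothing is lost by assuming that $\xi$ is nonempty.

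Let $X_i$ be the first point of $\xi_i$, with $X_i=\infty$ if there is none. Let $F$ be the distribution function of $T_1$, $\bar F=1-F$, and
\[
\tau=\sup\{t|\,F(t)<1\}\,,\qquad p_i=P(i\in C_1)\,.
\]
For Borel $B$, the avoidance probabilities are
\[
v_i(B)=P(\xi_i\cap B=\emptyset)\,,\qquad v(B)=P(\xi\cap B=\emptyset)=\prod_iv_i(B)\,.
\]
The events $\{\xi_i\cap B=\emptyset\}$ are closed under intersection. They generate the $\sigma$-field of $\xi_i$, since a set has at least $n$ points iff it meets $n$ disjoint rational intervals. Hence $v_i$ determines the law of $\xi_i$, a fact that goes back to R\'enyi~\cite{renyi}. Likewise, a source whose avoidance probabilities are all $0$ or $1$ is deterministic.

\begin{Definition}\label{def:block}
A deterministic interval $J$ is a block if the sets $\eta_i=\xi_i\cap J$ have the law described in one of the following cases.
\begin{description}
\item[Solo.] One specified source has a nonrandom number of points in $J$, positive and possibly infinite, and the others have none.
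\item[Fixed.] $\bigcup_i\eta_i=\{t\}$ a.s.\ for a constant $t$.
\item[Binomial.] $\eta_i$ consists of $m_i$ i.i.d.\ points with a continuous distribution function $G$ that does not depend on $i$.
\item[Poisson.] $\eta_i$ is a Poisson process with mean measure $\lambda_i\Lambda$.
\item[P\'olya.] Given a gamma variable $V_i$ with shape $\lambda_i$ and scale $1$, $\eta_i$ is a Poisson process with mean measure $V_i\Lambda$.
\item[Bernoulli.] For some $r\in\N$, let $R_k=g(\{(k-1)r+1,\ldots,kr\})$. Then $\eta_i$ is a union of sets $R_k$, each included independently with probability $\alpha_i$.
\item[Nested.] $\eta_i=g(\sigma^{N_i-1}(\N))$, where $N_i\sim\geo(\alpha_i)$, the map $\sigma:\N\to\N$ is strictly increasing with $\sigma(1)>1$, and $\sigma^k$ is its $k$th iterate.
\end{description}
Here $g:\N\to J$ is strictly increasing, and $\Lambda$ is a nonatomic measure on $J$ of infinite mass with $\Lambda(J\cap(-\infty,t])<\infty$ for $t<\sup J$. The parameters are integers $m_i\ge0$, reals $\lambda_i\ge0$, or $\alpha_i\in[0,1)$, and at least two of them are positive. A source with a positive parameter is called active. For the others, $\eta_i=\emptyset$.
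\end{Definition}

\begin{Definition}
Let $J,J'$ be binomial blocks with distribution functions $G,G'$. Then $J'$ is an echo of $J$ if either $G'(\xi_i\cap J')=G(\xi_i\cap J)$ a.s.\ for all $i$, or $G'(\xi_i\cap J')=1-G(\xi_i\cap J)$ a.s.\ for all $i$.
\end{Definition}

We begin with the easy direction.

\begin{Proposition}\label{prop:easy}
Within a block, times and causes are independent.
\end{Proposition}

\begin{proof}[\bf Proof:]
In a solo block the causes are constant and in a fixed block the time is constant. In a binomial block the causes are a function of the ranks of an i.i.d.\ sample and the times are its order statistics. The Poisson case is the colouring theorem.

In a P\'olya block, put $V=\sum_iV_i$. Given $(V_i)$, the times are Poisson with mean measure $V\Lambda$ and, independently, the causes are i.i.d.\ with probabilities $V_i/V$. Moreover, $V$ is independent of $(V_i/V)$.

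In a Bernoulli block the sets $\{i|\,R_k\subset\eta_i\}$, $k\in\N$, are i.i.d., so the positions of the nonempty ones are independent of their values.

In a nested block, let $M=\min N_i$ over the active sources. The times form the set $g(\sigma^{M-1}(\N))$, and an active $i$ belongs to the $n$th cause iff $n\in\sigma^{N_i-M}(\N)$. By lack of memory, $M$ is independent of $(N_i-M)$; cf.~\cite{ferguson}.
\end{proof}

The next lemma is, in substance, the result of~\cite{kella}. We include a short proof because we need to allow $X_i=\infty$ and $p_i=0$.

\begin{Lemma}\label{lem:first}
Assume that $T_1$ is independent of $C_1$. Then, on $\{t|\,P(T_1\ge t)>0\}$,
\begin{equation}\label{eq:haz}
\frac{P(X_i\in dt)}{P(X_i\ge t)}=p_i\,\frac{P(T_1\in dt)}{P(T_1\ge t)}\,,
\end{equation}
and one of the following holds.
\begin{description}
\item[(a)] $C_1=\{i\}$ a.s.\ for some $i$.
\item[(b)] $|C_1|=1$ a.s., at least two $p_i$ are positive, $F$ is continuous, and $P(X_i>t)=\bar F(t)^{p_i}$ for $t<\tau$.
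\item[(c)] $P(|C_1|>1)>0$ and $T_1$ is a.s.\ constant.
\item[(d)] $P(|C_1|>1)>0$, and there are $t_1<t_2<\cdots$ tending to $\tau$ and $\alpha_i\in[0,1)$, at least two of them positive, such that $P(X_i=t_k)=\alpha_i(1-\alpha_i)^{k-1}$. If $\alpha_i=0$, then $X_i\ge\tau$ a.s.
\end{description}
In every case, $P(C_1=\{i\})>0$ implies that $X_i\le\tau$ a.s.
\end{Lemma}

\begin{proof}[\bf Proof:]
We have
\[
P(X_i\in dt)\prod_{j\ne i}P(X_j\ge t)=P(T_1\in dt,\,i\in C_1)=p_iP(T_1\in dt)\,,
\]
and division by $P(T_1\ge t)$ gives \eq{haz}. If only one $p_i$ is positive we have (a), so assume that at least two are. At an atom $t$ of $T_1$, \eq{haz} shows that $\gamma=P(T_1=t)/P(T_1\ge t)$ is a zero of
\[
f(\gamma)=\prod_i(1-p_i\gamma)-(1-\gamma)\,.
\]
This function is strictly convex on $[0,1]$, with $f(0)=0$ and $f'(0)=1-E|C_1|$. If $|C_1|=1$ a.s., it has no zero in $(0,1]$. Then $F$ is continuous and integration of \eq{haz} gives (b).

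Suppose that $P(|C_1|>1)>0$. Independent variables tie only at their common atoms, so $T_1$ is discrete given $|C_1|>1$, and hence unconditionally. Since $f$ has at most one zero in $(0,1]$, all atoms have the same $\gamma$. If $\gamma=1$ we have (c). If $\gamma<1$, there is no last atom, and only finitely many atoms precede a given atom $t$, since each of them has mass at least $\gamma P(T_1\ge t)$. Now \eq{haz} gives (d) with $\alpha_i=p_i\gamma$.

The last assertion is immediate in cases (a), (b) and (d). In case (c), $\prod_jP(X_j>\tau)=0$, so some $X_j$ equals $\tau$ a.s. Then $j\in C_1$ a.s., which forces $j=i$.
\end{proof}

When the first cause is independent of all the times, proportional hazards extend from the first points to the entire sources.

\begin{Lemma}\label{lem:power}
If $|C_1|=1$ a.s.\ and $C_1$ is independent of $T$, then $v_i(B)=v(B)^{p_i}$ for all $i$ and all Borel $B$ with $\sup B<\tau$.
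\end{Lemma}

\begin{proof}[\bf Proof:]
In case (a) of \lem{first}, only one source has points before $\tau$ and the claim is clear. In case (b), let $B\subset(-\infty,s]$ with $s<\tau$, and for $t\le s$ put
\begin{equation}\label{eq:u}
u_i(t)=v_i(B\cup(-\infty,t])\,,\qquad u(t)=\prod_iu_i(t)\,.
\end{equation}
These functions are continuous, nonincreasing and at least $\bar F(s)>0$. Computing $P(T_1\in dt,\,C_1=\{i\},\,\xi\cap B=\emptyset)$ in two ways gives
\[
\prod_{j\ne i}u_j(t)\,du_i(t)=p_i\,du(t)\,,
\]
that is, $d\log u_i=p_i\,d\log u$. Since $u_i(s)=\bar F(s)^{p_i}=u(s)^{p_i}$, we get $u_i=u^{p_i}$. Now let $t\to-\infty$.
\end{proof}

One more cause determines the form of $v$.

\begin{Theorem}\label{thm:two}
Assume that $|C_1|=1$ a.s.\ and that at least two $p_i$ are positive. If $(C_1,C_2)$ is independent of $T$, then there is $\theta>-1$ such that, for all Borel $B$ with $\sup B<\tau$,
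\begin{equation}\label{eq:void}
v_i(B)=(1+\theta\Lambda(B))^{-p_i/\theta}\,,\qquad \Lambda(dx)=\bar F(x)^{-1-\theta}dF(x)\,,
\end{equation}
where for $\theta=0$ this means $v_i(B)=e^{-p_i\Lambda(B)}$. The interval $(-\infty,\tau)$ is a binomial, Poisson or P\'olya block according as $\theta<0$, $\theta=0$ or $\theta>0$.

If in addition $\xi\subset(-\infty,\tau)$ a.s., for instance if $\tau=\infty$, then the following are equivalent: $(C_1,C_2)$ is independent of $T$; $C$ is independent of $T$; $(-\infty,\tau)$ is a binomial, Poisson or P\'olya block.
\end{Theorem}

\begin{proof}[\bf Proof:]
We are in case (b) of \lem{first}, say with $p_1,p_2>0$. Condition on $T_1=x$ and $C_1=\{1\}$, and delete the point $x$. This leaves independent sources $\xi^x_j$. The first is distributed like $\xi_1\setminus\{x\}$ given $X_1=x$, and for $j\ne1$, $\xi_j^x$ is distributed like $\xi_j$ given $X_j>x$. By hypothesis, for $F$-almost every $x$ the times of this system have the law of $(T_2,T_3,\ldots)$ given $T_1=x$. Its first cause is independent of them and has the law of $C_2$ given $C_1=\{1\}$.

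We check that \lem{power} applies to the new system, on sets $B$ with $\sup B<\tau$. Its first time is less than $\tau$, because $X_2<\tau$ a.s. Its first cause has no ties, because no $X_j$ has an atom below $\tau$. Next,
\[
q=P(C_2=\{2\}\,|\,C_1=\{1\})>0\,.
\]
Indeed, for $F$-almost every $x$ we have $F(y)>F(x)$ for all $y>x$. For $y$ close enough to $x$ there is then a positive probability that $\xi_2^x$ meets $(x,y]$ and no other $\xi_j^x$ does. The first point of $\xi_2^x$ has essential supremum $\tau$. By the last assertion of \lem{first}, so does the first time of the new system.

Fix $B\subset(-\infty,s]$ with $s<\tau$, define $u$ by \eq{u} and put $\theta=p_2/q-1$. Apply \lem{power} first to the new system and then to the original one. For $F$-almost every $x\le s$ this gives
\begin{align}
P(\xi\cap B\cap(x,\infty)=\emptyset\,|\,T_1=x)&=P(\xi_2\cap B=\emptyset\,|\,X_2>x)^{1/q}\nonumber\\
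&=\left(\frac{u(x)}{\bar F(x)}\right)^{1+\theta}.\label{eq:after}
\end{align}
Therefore
\[
-du(x)=P(T_1\in dx,\,\xi\cap B=\emptyset)=1_{\{x\notin B\}}\,u(x)^{1+\theta}\Lambda(dx)\,.
\]
Let $\Phi(y)=\int_y^1z^{-1-\theta}dz$. Divide by $u^{1+\theta}$ and integrate over $(-\infty,s]$, using $u(-\infty)=v(B)$ and $u(s)=\bar F(s)$. The result is
\[
\Phi(\bar F(s))-\Phi(v(B))=\Lambda((-\infty,s]\setminus B)\,.
\]
As $\Phi(\bar F(s))=\Lambda((-\infty,s])$, we obtain $\Phi(v(B))=\Lambda(B)$. Together with \lem{power}, this is \eq{void}.

The total mass of $\Lambda$ is $\Phi(0+)$. For $\theta\ge0$ it is infinite, and \eq{void} is the avoidance function of a Poisson block if $\theta=0$, and of a P\'olya block with measure $\theta\Lambda$ and shapes $p_i/\theta$ if $\theta>0$.

For $\theta<0$, $G=|\theta|\Lambda$ is a nonatomic probability measure and $v_i(B)=(1-G(B))^{m_i}$ with $m_i=p_i/|\theta|$. It remains to see that $m_i$ is an integer. Let $n=\lceil m_i\rceil+1$ and take $n$ disjoint intervals, bounded away from $\tau$, each of $G$-measure $\epsilon<1/n$. By inclusion--exclusion and the mean value theorem for differences, the probability that $\xi_i$ meets all of them is
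\[
\sum_{k=0}^n(-1)^k\binom nk(1-k\epsilon)^{m_i}=\epsilon^n\,m_i(m_i-1)\cdots(m_i-n+1)\,y^{m_i-n}
\]
for some $y>0$. This is negative unless $m_i$ is an integer.

The final equivalence now follows from \prop{easy}.
\end{proof}

We turn to ties. The geometric case of~\cite{kella} has two different continuations beyond the first event.

\begin{Theorem}\label{thm:ties}
Assume that $P(|C_1|>1)>0$ and that $T_1$ is not a.s.\ constant. Then times and causes are independent iff $(-\infty,\tau)$ is a Bernoulli block or a nested block.
\end{Theorem}

\begin{proof}[\bf Proof:]
Such a block has infinitely many points and so contains all of $\xi$. Sufficiency therefore follows from \prop{easy}.

Conversely, assume independence. We are in case (d) of \lem{first}. Sources with $\alpha_i=0$ have no points before $\tau$, so below $i$ ranges over the other sources, which we take to include $1$ and $2$. Write $X_i=t_{N_i}$, $M=\min_iN_i$ and $I_k=[t_k,t_{k+1})$. Each source has finitely many points before any $s<\tau$, since another source starts after $s$ with positive probability.

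\smallskip\noindent{\em A zero--one law.}
Let $L$ be a left half-line with $\sup L<\tau$. Call a finite set $h\subset L$ a {\em history} if $P(\xi_i\cap L=h)>0$ for all $i$. The empty set is a history. For a Borel set $B$ disjoint from $L$ with $\sup B<\tau$, let
\[
\rho_i(h)=\frac{P(\xi_i\cap B=\emptyset\,|\,\xi_i\cap L=h)}{P(\xi_i\cap B=\emptyset\,|\,\xi_i\cap L=\emptyset)}\,.
\]
The denominator is positive. For histories $h_i$, the event $\{\xi_i\cap L=h_i\text{ for all }i\}$ is the intersection of $\{\xi\cap L=\bigcup_ih_i\}$ with an event determined by $C$. Hence $\prod_i\rho_i(h_i)$ depends only on $\bigcup_ih_i$. It follows that $\rho_i=\rho$ does not depend on $i$ and that
\begin{equation}\label{eq:rho}
\rho(h\cup h')=\rho(h)\rho(h')\,,\qquad\rho(h)\in\{0,1\}\,,
\end{equation}
whenever $h$, $h'$ and $h\cup h'$ are histories. The second statement is the case $h'=h$ of the first.

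Take $L=(-\infty,t_k]$ and $h=\{t_k\}$. For $B\subset(t_k,t_{k+1})$ the denominator above is $1$. Thus, given $N_i=k$, the set $\xi_i\cap I_k$ is a deterministic finite set $R_k$, the same for all $i$. Given $M=k$ and $C_1=\{1\}$, the least $n$ for which $2\in C_n$ has positive probability is $|R_k|+1$. As $C$ is independent of $M$, $|R_k|=r$ does not depend on $k$.

Taking $B=\{t_{k+1}\}$ instead shows that $P(t_{k+1}\in\xi_i\,|\,N_i=k)$ is either $1$ for all $i$ or $\alpha_i$ for all $i$. Given $M=k$ and $C_1=\{1\}$, the event $C_{r+1}=\{2\}$ has probability zero under the first alternative and positive probability under the second. So the same alternative holds for every $k$.

\smallskip\noindent{\em The first alternative.}
Let $D_k=\{t<\tau|\,P(t\in\xi\,|\,M=k)=1\}$. Conditioning further on $C_1=\{i\}$ does not change the law of $\xi$. Under that conditioning the sources are independent, and every source other than $i$ misses a given $t<\tau$ with positive probability. Hence, for each $i$,
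\begin{equation}\label{eq:D}
D_k=\{t<\tau|\,P(t\in\xi_i\,|\,N_i=k)=1\}\,.
\end{equation}
Let $E=\{C_1=\{1\},\,C_{r+1}=\{1,2\}\}$. On $\{M=k\}$ this is the event that $N_1=k$, $N_2=k+1$ and all other $N_i$ exceed $k+1$. It has positive probability, it is independent of $\xi$, and on it $\xi\supset D_{k+1}$. Therefore $D_k\supset D_{k+1}$.

Fix $m$. We show by backward induction on $k\le m$ that, given $N_i=k$, the sets $\xi_i$ and $D_k$ agree on $(-\infty,t_m]$. This is clear for $k=m$. For $k<m$, let $Q=(t_k,t_m]\setminus D_k$. By the induction hypothesis and the inclusions just proved, a source that starts after $t_k$ misses $Q$. Applying \eq{rho} to the Borel subsets of $Q$ shows that $\xi_i\cap Q$ is deterministic given $N_i=k$. By \eq{D} it is empty, which completes the induction.

Thus $\xi_i\cap(-\infty,\tau)=D_{N_i}$. The set $D_k$ is infinite, as it contains $t_l$ for all $l\ge k$, and so $\xi=D_M$. On $E\cap\{M=k\}$, the set $\{n|\,2\in C_n\}$ lists the positions of the points of $D_{k+1}$ within $D_k$. By independence it does not depend on $k$. Let $\sigma$ and $g$ be the increasing enumerations of this set and of $D_1$. Then $\sigma(1)=r+1$ and $D_k=g(\sigma^{k-1}(\N))$, so the block is nested.

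\smallskip\noindent{\em The second alternative.}
Given $M=k$ and $C_1=\{1\}$, the restrictions of the sources to $[t_{k+1},\infty)$ are independent. Their first time $T_{r+1}$ is independent of their first cause $C_{r+1}$, which equals $\{2\}$ with positive probability. By the last assertion of \lem{first}, $T_{r+1}$ exceeds any $s<\tau$ with positive probability. Hence
\begin{equation}\label{eq:wait}
P(\xi_1\cap[t_{k+1},s]=\emptyset\,|\,N_1=k)>0\qquad(s<\tau)\,.
\end{equation}
Suppose, for some $m\ge0$, that the sets $\xi_i\cap I_k$, $k\le m$, are independent, each being $R_k$ with probability $\alpha_i$ and empty otherwise. For $L=(-\infty,t_{m+1})$ the histories are then the unions of sets $R_k$, $k\le m$. Let $B\subset I_{m+1}$. By \eq{wait} and \eq{rho}, $\rho(R_k)=1$ for $k\le m$, and hence $\rho(h)=1$ for every history. So $\xi_i\cap I_{m+1}$ is independent of $\xi_i\cap L$ and has the law it has after the empty history. That is, it equals $R_{m+1}$ with probability $\alpha_i$ and is empty otherwise. By induction the block is Bernoulli.
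\end{proof}

To describe the dependence between blocks we need one more elementary fact. Let $U$ be uniform on a bounded open convex set $\Omega\subset\R^n$ and let $W=(W_1,\ldots,W_d)$, with $U,W_1,\ldots,W_d$ independent. Call $U_1,\ldots,U_n,W_1,\ldots,W_d$ the {\em coordinates}. A coordinate is {\em inessential} for a real random variable $\varphi(U,W)$ if that variable is a.s.\ equal to a function of the other coordinates. Otherwise it is {\em essential}.

\begin{Lemma}\label{lem:ess}
$\varphi(U,W)$ is a.s.\ equal to a function of its essential coordinates.
\end{Lemma}

\begin{proof}[\bf Proof:]
We may take $\varphi$ bounded. By independence, the inessential $W_i$ can be integrated out one after another, changing $\varphi$ only on a null set. For almost every $w$, the distributional derivatives of $\varphi(\cdot,w)$ in the inessential directions vanish on $\Omega$. Its mollification at scale $\epsilon$, on the convex set of points at distance more than $\epsilon$ from the complement of $\Omega$, therefore depends only on the essential coordinates. Letting $\epsilon\to0$, we see that $\varphi(\cdot,w)$ takes equal values at any two Lebesgue points with the same essential coordinates.
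\end{proof}

Here is the complete characterization. When we speak of independence of blocks, we identify a block $J$ with the random element $(\xi_1\cap J,\ldots,\xi_d\cap J)$.

\begin{Theorem}\label{thm:main}
Times and causes are independent iff $\xi$ is a.s.\ covered by a finite or infinite sequence of disjoint blocks $J_1,J_2,\ldots$, ordered from left to right, with the following property. After the binomial blocks that are echoes of earlier ones are set aside, these objects are mutually independent:
\begin{description}
\item[(i)] the family of all solo blocks;
\item[(ii)] the family of all fixed blocks;
\item[(iii)] each one of the remaining blocks.
\end{description}
\end{Theorem}

Only the last block can have infinitely many points. The solo blocks of a source may depend on each other arbitrarily, and so may its presences in the fixed blocks.

\begin{proof}[\bf Proof:]
Suppose that the blocks exist. Each has a nonrandom number of points. The times in an echo are a function of the times in the original block, and its causes are those of the original, possibly reversed. Thus $T$ is a function of (i) and of the times in the blocks (iii), while $C$ is a function of (ii) and of the causes in the blocks (iii). By \prop{easy}, $T$ and $C$ are independent.

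For the converse, assume that $T$ and $C$ are independent.

\smallskip\noindent{\em Step 1: finding the blocks.}
We claim that some left half-line $J$ is a block. In cases (b) and (d) of \lem{first} this follows from Theorems~\ref{thm:two} and~\ref{thm:ties}. In case (c), $(-\infty,\tau]$ is a fixed block. In case (a), let $Y=\min_{j\ne i}X_j$ and $J=\{t|\,P(Y\le t)=0\}$. If $n=1$, or if $P(T_n\in J)>0$, then independence gives $C_1=\cdots=C_n=\{i\}$ a.s. The $n$th point of $\xi_i$ is then a.s.\ smaller than $Y$. Being independent of $Y$, it a.s.\ lies in $J$. Hence the number of points in $J$ is positive and nonrandom, and $J$ is a solo block.

If $J$ does not contain all of $\xi$, it contains a nonrandom finite number $n$ of points. The sources $\xi_i\setminus J$ are independent, and so are their times $(T_{n+k})_k$ and causes $(C_{n+k})_k$. Repeating the argument produces blocks $J_1,J_2,\ldots$. They cover $\xi$, since each contains at least one point.

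\smallskip\noindent{\em Step 2: conditioning on the earlier blocks.}
We prove the independence property by induction. Suppose that it holds for $J_1,\ldots,J_l$ and let $J$ be the next block. Let $H_i$ be the restriction of $\xi_i$ to $J_1\cup\cdots\cup J_l$ and $H=(H_i)$. Up to null sets, $H$ carries the same information as the following three objects:
\begin{itemize}
\item $W=(W_i)$, where $W_i$ lists the points of source $i$ in the earlier solo blocks;
\item $U$, which lists, for each earlier binomial block that is not an echo, the values of its distribution function at its times, in increasing order;
\item $C^-$, the finite sequence of causes in $J_1,\ldots,J_l$.
\end{itemize}
By the induction hypothesis $U,W_1,\ldots,W_d,C^-$ are independent, and $U$ is uniform on a product of open simplices. Below, $c$ denotes a value of $C^-$ of positive probability. Given $C^-=c$, each coordinate has an {\em owner}: $W_i$ is owned by $i$, and a coordinate of $U$ is owned by the source to which $c$ assigns that point. On $\{C^-=c\}$, $H_i$ is a function of the coordinates owned by $i$. In a binomial block all arrangements of the causes are possible and at least two sources are active. So each coordinate of $U$ has at least two possible owners, and any two coordinates of $U$ have different owners for some $c$.

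Let $\eta_i=\xi_i\cap J$, and let $T',C'$ be the times and causes in $J$. We use four facts.
\begin{description}
\item[(F1)] Given $H$, the $\eta_i$ are independent and the law of $\eta_i$ depends only on $H_i$.
\item[(F2)] Given $H$, $T'$ and $C'$ are independent. The law of $T'$ depends only on $(U,W)$ and the law of $C'$ depends only on $C^-$.
\item[(F3)] If $\varphi(U,W)$ agrees a.s.\ on $\{C^-=c\}$ with a function of $H_i$, then all its essential coordinates are owned by $i$ under $c$.
\item[(F4)] If an event determined by $H_i$ holds a.s.\ on $\{C^-=c\}$, then it holds a.s.\ whenever the points of source $i$ in the earlier fixed blocks are those prescribed by $c$.
\end{description}
(F1) follows from independence of the sources, (F2) from independence of $T$ and $C$, and (F3) from independence of $(U,W)$ and $C^-$. For (F4), note that given almost any such $H_i$, the other sources produce $C^-=c$ with positive probability.

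\smallskip\noindent{\em Step 3: solo and fixed blocks.}
Let $J$ be a solo block of source $i$. By (F1) and (F2), each probability $P(T'\in A\,|\,H)$ is a function of $H_i$ and also of $(U,W)$. By (F3) no coordinate of $U$ is essential for it, so by \lem{ess} it is a function of $W$. Hence $(W,T')$ is independent of $(U,C^-)$, as required.

Let $J$ be a fixed block with time $t$. Then $P(t\in\eta_i\,|\,H)$ is a function of $H_i$ and also of $C^-$. By (F4) it depends only on the points of source $i$ in the earlier fixed blocks. By (F1), the enlarged family of fixed blocks is independent of the other blocks.

\smallskip
Now let $J$ be of one of the five remaining types. Let $Z_i$ be the first point of $\eta_i$, let $Z=T_1'$, and put $p_i(c)=P(i\in C_1'\,|\,C^-=c)$. By (F1) and (F2), \lem{first} applies conditionally on $H$. There are two possibilities.

\smallskip\noindent{\em Step 4: for some $c$, two of the $p_i(c)$ are positive.}
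Say these are $p_1(c)$ and $p_2(c)$. We show that $J$ is independent of $H$, starting with $Z$.

If $J$ is binomial, Poisson or P\'olya, then \lem{first}(b) gives, on $\{C^-=c\}$ and for every $t$,
\[
P(Z>t\,|\,H)=P(Z_1>t\,|\,H_1)^{1/p_1(c)}=P(Z_2>t\,|\,H_2)^{1/p_2(c)}\,.
\]
The left side is a function of $(U,W)$. By (F3) it has no essential coordinates, so it is constant.

If $J$ is Bernoulli or nested, let $t_1<t_2<\cdots$ be the possible values of $Z$. Suppose that $P(Z\ge t_k\,|\,H)$ is constant, hence positive, as it is for $k=1$. By \eq{haz}, on $\{C^-=c\}$,
\[
P(Z=t_k\,|\,Z\ge t_k,H)=\frac{P(Z_i=t_k\,|\,Z_i\ge t_k,H_i)}{p_i(c)}\,,\qquad i=1,2\,.
\]
By (F3) the left side is constant, and therefore so is $P(Z\ge t_{k+1}\,|\,H)$.

In both cases $Z$ is independent of $H$. Let $\tau'$ be its essential supremum; all points in $J$ are a.s.\ smaller than $\tau'$. For $t<\tau'$, the independent random variables $P(Z_i>t\,|\,H_i)$ have a constant positive product, so each is constant. Thus the vector $(Z_i)$ is independent of $H$.

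Apply \thm{two} or \thm{ties} conditionally on $H$. Without ties, the conditional law of the block is given by \eq{void}, where $F$ and the $p_i$ do not depend on $H$. The parameter $\theta=p_2/q-1$ is determined by the conditional law of $C'$, so it is a function of $C^-$. By \eq{after} with $B=(-\infty,t]$,
\[
P(T_2'>t\,|\,T_1'=x,H)=(\bar F(t)/\bar F(x))^{1+\theta}\,,\qquad x<t<\tau'\,,
\]
so $\theta$ is also a function of $(U,W)$. Hence it is constant, and $J$ is independent of $H$.

If $J$ is nested, it is a function of $(Z_i)$ and is independent of $H$. If $J$ is Bernoulli, each $\eta_i$ a.s.\ misses infinitely many $t_k$, so conditionally on $H$ the block cannot be nested. It is therefore conditionally Bernoulli, with the same $t_k$ and $\alpha_i$. The indicators of the events $\{t_k\in\eta_i\}$ are thus jointly independent of $H$, and they determine the block.

\smallskip\noindent{\em Step 5: for each $c$, only one $p_i(c)$ is positive.}
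Then $C_1'=\{i(C^-)\}$ for some function $i(\cdot)$. There are no ties, so $J$ is binomial, Poisson or P\'olya. We show that it is an echo. Rescale time in $J$ by $G$ or by $t\mapsto\Lambda(J\cap(-\infty,t])$, so that $J$ becomes $(0,1)$ or $(0,\infty)$ and each active $Z_i$ has a positive density there. Only active sources are considered below.

First, $Z_i$ is a function of $H_i$. Otherwise there are $a<b$ in $J$ such that, with positive probability, the law of $Z_i$ given $H_i$ charges both $(0,a)$ and $(b,\infty)$. For each $j\ne i$, the law of $Z_j$ given $H_j$ charges $(a,b)$ with positive probability. These events are independent, and on their intersection $0<P(i\in C_1'\,|\,H)<1$, a contradiction.

So $Z$ is a function of $H$, and by (F2) it is a function of $(U,W)$. On $\{C^-=c\}$ it equals $Z_{i(c)}$. By (F3), each of its essential coordinates is owned by $i(c)$ under $c$, for every $c$. Since $i(\cdot)$ is not constant, no $W_j$ is essential. Since two coordinates of $U$ can have different owners, at most one of them is essential. As $Z$ is not constant, \lem{ess} gives
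\[
Z=\psi(U_{(k)})\,,
\]
where $\psi$ is Borel and $U_{(k)}$ is the $k$th of the rescaled times in an earlier binomial block $J^*$. Moreover, $i(C^-)$ is the owner of $U_{(k)}$. In particular, $J$ and $J^*$ have the same active sources.

For each $i$ choose $j_i$ such that the $j_i$th rescaled point $Y_i$ of source $i$ in $J^*$ equals $U_{(k)}$ with positive probability. An arrangement of the causes in $J^*$ for which this happens can be combined with any outcome of the fixed blocks. Hence (F4) gives $Z_i=\psi(Y_i)$ a.s.

Take any $c$, let $i=i(c)$ and let $j\ne i$. Given $C^-=c$ we have $\psi(Y_i)<\psi(Y_j)$, and $(Y_i,Y_j)$ is a pair of distinct uniform order statistics. It has a positive density on one of the two triangles into which the diagonal cuts $(0,1)^2$. After reversing the scale of $J^*$ by $y\mapsto1-y$ if necessary, and renumbering, we therefore have
\begin{equation}\label{eq:mono}
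\psi(y)<\psi(y')\quad\text{for almost all }y<y'\,.
\end{equation}
Since $\psi(U_{(k)})=\min_i\psi(Y_i)$, it follows that $U_{(k)}=\min_iY_i$ a.s. An arrangement in which all points of source $i$ come first shows that $k=j_i$ for each $i$. An arrangement that begins with $k-1$ points of every active source then shows that $k-1\ge2(k-1)$. Thus $k=1$.

By \eq{mono}, $P(Z\le\psi(y))=P(U_{(1)}\le y)$ for almost all $y$. So we may take $\psi$ to be the increasing homeomorphism from $(0,1)$ onto $J$ that carries the law of $U_{(1)}$ to that of $Z$. Let $\zeta_i$ be the image under $\psi$ of the rescaled points of source $i$ in $J^*$, and put $\zeta=\bigcup_i\zeta_i$. We know that $T_1'=\min\zeta$, and we claim that $\eta_i=\zeta_i$ for all $i$.

Each point of $\eta_i$ has a continuous law, so it a.s.\ avoids the independent sets $\zeta_j$, $j\ne i$. Suppose that $T_n'\in\zeta$ a.s.\ and that $J$ has more than $n$ points. Fix $i$, let $j=\min(n,|\eta_i|)$, which is not random, and let $S$ be the $j$th point of $\eta_i$. The events $\{S=T_n'\}$ and $\{S=T'_{n+1}\}$ are determined by $C$. Each has a.s.\ positive probability given $\xi_i$, because the other sources can place exactly $n-j$, or exactly $n+1-j$, of their points in $J$ before $S$. On the first event $S\in\zeta_i$. Since $\{S\in\zeta_i\}$ is determined by $\xi_i$, it holds a.s. On the second event, then, $T'_{n+1}\in\zeta$. Since $\{T'_{n+1}\in\zeta\}$ is determined by $T$, it too holds a.s. By induction $\eta_i\subset\zeta$, and hence $\eta_i\subset\zeta_i$, for every $i$. The same argument with the two blocks interchanged gives $\zeta_i\subset\eta_i$.

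Thus $J$ is binomial, with the same sample sizes as $J^*$. Then $Z$ and $U_{(1)}$ have the same law, $\psi$ is the identity, and $J$ is an echo of $J^*$. This completes the induction.
\end{proof}

Table~1 shows what the causes look like in each type of block.

\begin{center}
\begin{tabular}{l|c|c|l}
Block & Points & Ties & Causes\\ \hline
Solo & any & no & constant\\
Fixed & $1$ & possible & some source is always present\\
Binomial & $\sum_im_i$ & no & draws without replacement\\
Poisson & $\infty$ & no & i.i.d., with weights $\lambda_i$\\
P\'olya & $\infty$ & no & P\'olya urn with initial weights $\lambda_i$\\
Bernoulli & $\infty$ & yes & i.i.d.\ sets, each repeated $r$ times\\
Nested & $\infty$ & yes & determined by $(N_i-\min_jN_j)$
\end{tabular}
\vskip .3 cm
Table 1
\end{center}

An infinite stream split by an independent routing sequence has independent times and causes by construction. Thus \thm{main} lists all cases in which the resulting streams are independent. When the first arrival can be arbitrarily late and its destination is random, the list is short.

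\begin{Corollary}\label{cor:split}
Let $T_1<T_2<\cdots$ be finite random variables with $P(T_1>t)>0$ for all $t$. Let $A_1,A_2,\ldots$ be a random sequence in $\{1,\ldots,d\}$, independent of $T$, with $A_1$ not a.s.\ constant. The streams $\{T_n|\,A_n=i\}$, $1\le i\le d$, are independent iff one of the following holds for some $\Lambda$ as in Definition~\ref{def:block}, with $J=\R$.
\begin{description}
\item[(i)] $T$ is Poisson with mean measure $\Lambda$ and the $A_n$ are i.i.d.
\item[(ii)] $T$ is conditionally Poisson with mean measure $V\Lambda$, where $V$ is gamma with shape $\lambda$, and for some $\lambda_i\ge0$ with sum $\lambda$,
\[
P(A_{n+1}=i\,|\,A_1,\ldots,A_n)=\frac{\lambda_i+|\{k\le n|\,A_k=i\}|}{\lambda+n}\,,\qquad n\ge0\,.
\]
\end{description}
\end{Corollary}

\begin{proof}[\bf Proof:]
If the streams are independent, \thm{two} applies with $\tau=\infty$, and the binomial case is excluded because there are infinitely many points. Conversely, by \prop{easy}, (i) and (ii) describe the joint law of the times and causes of independent Poisson and P\'olya sources.
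\end{proof}

For stationary sources no assumption on the first event is needed.

\begin{Corollary}\label{cor:stat}
Let $\xi_1,\ldots,\xi_d$ be independent, stationary, locally finite simple point processes on $\R$, none of them a.s.\ empty. Let $T,C$ be the times and causes on $(0,\infty)$. Then $T$ is independent of $C$ iff it is independent of $(C_1,C_2)$, and this happens iff one of the following holds.
\begin{description}
\item[(i)] The $\xi_i$ are homogeneous Poisson processes.
\item[(ii)] The $\xi_i$ are mixed Poisson processes whose rates are gamma distributed with a common scale.
\item[(iii)] For some $L>0$ and $m_i\in\N$, $\xi_i$ is the $L$-periodic extension of $m_i$ i.i.d.\ uniform points in $(0,L)$.
\end{description}
\end{Corollary}

\begin{proof}[\bf Proof:]
Cases (i) and (ii) are single blocks and case (iii) is a binomial block followed by echoes. So in each of them $T$ is independent of $C$.

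Assume that $T$ is independent of $(C_1,C_2)$. The event $\{T_1<\infty\}=\{C_1\ne\emptyset\}$ has positive probability, hence probability one. By stationarity the sources have no fixed atoms, so there are no ties. For small $\epsilon$, each source meets $(0,\epsilon)$ with probability strictly between $0$ and $1$, so all $p_i$ are positive. Hence \thm{two} applies. By \eq{void} and stationarity, $\Lambda$ is a multiple of Lebesgue measure on $(0,\tau)$.

If $\theta\ge0$, then $\Lambda$ has infinite mass, so $\tau=\infty$ and we have (i) or (ii). If $\theta<0$, then $L=\tau<\infty$ and $\xi_i\cap(0,L)$ consists of $m_i$ i.i.d.\ uniform points. By stationarity, $\xi_i$ a.s.\ has exactly $m_i$ points in $(t,t+L]$ for every rational $t$. It therefore has equally many points in $(t,t']$ and $(t+L,t'+L]$ for all rational $t<t'$, and so it is $L$-periodic.
\end{proof}

\section{Some discussion}\label{discussion}

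\begin{Remark}\rm
Two causes are needed in \thm{two}. Let the sources be i.i.d.\ copies of any locally finite simple point process on $(0,\infty)$ with infinitely many points and no fixed atoms. Permuting the sources does not change $T$, so each single $C_n$ is uniformly distributed and independent of $T$.
\end{Remark}

\begin{Remark}\rm
The roles of times and causes in \thm{two} cannot be interchanged: no finite number of times suffices. Fix $n$, and let each source have $n$ i.i.d.\ standard exponential gaps, starting from $0$, followed by gaps of length $1$. Up to $T_n$ the sources behave like Poisson processes, so $(T_1,\ldots,T_n)$ is independent of $(C_1,\ldots,C_n)$. The conditional law of the future, shifted by $T_n$, depends only on $(C_1,\ldots,C_n)$. Hence $(T_1,\ldots,T_n)$ is independent of all of $C$. By \thm{two}, $T$ is not. We do not know whether, for sources with infinitely many points, it is enough that each $T_n$ separately be independent of $C$.
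\end{Remark}

\begin{Remark}\label{rem:lukacs}\rm
Let $V_1,V_2$ be independent and positive, with $V_1+V_2$ independent of $V_1/(V_1+V_2)$. As in \prop{easy}, independent mixed Poisson processes with these rates have independent times and causes. Their first time is unbounded, which excludes case (iii) of \cor{stat}. So $V_1,V_2$ are both constant or both gamma with a common scale. This is the theorem of Lukacs~\cite{lukacs}.
\end{Remark}

\begin{Remark}\rm
In discrete time the answer is particularly simple. Suppose that the sources are subsets of $\N$, that $T_1$ takes every value in $\N$ with positive probability and that all $p_i$ are positive. Under independence of times and causes we are in case (d) of \lem{first} with $t_k=k$. By \thm{ties}, either every source is a sequence of Bernoulli trials, or every source is $\{N_i,N_i+1,\ldots\}$ with $N_i$ geometric. The first describes components that are repaired after each failure, and the second describes components that stay down.
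\end{Remark}

\begin{Remark}\rm
Step~5 in the proof of \thm{main} resembles Wilson's form~\cite{wilson} of Arrow's impossibility theorem. When each source has one point in each binomial block, the earlier blocks are rankings of the sources. If these rankings determine which source comes first in the next block, then one of them, or its reverse, determines the whole of the next ranking.
\end{Remark}

\end{document}
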